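# A short proof that subtour elimination inequalities have semidefinite Chvátal-Gomory rank one

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The traveling salesman problem (TSP) asks for a cheapest tour, i.e. a cheapest Hamiltonian cycle, in a complete graph with edge costs. A relaxation of this problem needs some way of expressing that tours are connected. The standard linear relaxation uses exponentially many subtour elimination inequalities. Cvetković et al [3] use a single semidefinite constraint, which bounds the algebraic connectivity from below. Goemans and Rendl [6] proved that the linear relaxation is the stronger of the two.

Çezik and Iyengar [1, 2] related the two descriptions through a semidefinite version of the Chvátal-Gomory (C-G) procedure. Their main result [1, Lemma 3] concerns the subtour elimination inequality of a set $W$ of $k$ out of $n$ vertices, where $3\le k\le n-1$. It says that this inequality has rank 1 with respect to the semidefinite constraint. Two things must be shown: one rounding step produces the inequality exactly, and the inequality cannot be obtained without rounding. The extended abstract [1] names these two steps but gives no details.

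The first step has a known one-line proof, which tests the constraint against the indicator vector of $W$. It appears in de Meijer and Sotirov [5, Appendix A.1], who refer to [2], and we keep it. The second step calls for a feasible point that violates the inequality. The closest construction we know is due to Gutekunst and Williamson [7], and covers even $n$ with $k=n/2$. They built their point for a stronger relaxation, and verified it using spectra of Kronecker products and trigonometric sums.

The simplification in this note is in the second step. Put a small constant weight on every edge, and add a multiple of a subtour through $W$. The constant weight, which is the one placed across the cut in [7], cancels the all-ones term of the constraint. The matrix that remains is diagonally dominant and annihilates the indicator vector of $W$. Thus the identity that gives the cut also shows that rounding is necessary. The argument handles every $W$ at once, computes no eigenvalues, uses no duality theorem, and yields the exact maximum violation. The full texts of [2] and [6] were not available to us, so our comparison of proofs is with [1], [5] and [7].

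In Section 2, we set up the relaxation. In Section 3, we prove the rank statement. Since [1] also draws the Goemans-Rendl result as a conclusion, we then give a separate direct proof of that result.

## 2 The spectral relaxation

Let $\mathcal G=(V,E)$ be the complete graph on $n\ge4$ vertices. As in the formulations of [1], there is a variable for each pair of vertices. For $x\in\mathbf R^E$, let $A(x)$ be the symmetric matrix with zero diagonal and off-diagonal entries $x_{ij}$. For $W\subseteq V$, let $\mathbf 1_W$ be its indicator vector, $E(W)$ the set of edges with both ends in $W$, and $x(E(W))=\sum_{e\in E(W)}x_e$.

Fix a number $h$ with

$$0<h\le 2-2\cos(2\pi/n). \tag{1}$$

The connectivity constraint is

$$F(x):=(2-h)I+\frac hn\mathbf 1\mathbf 1'-A(x)\succeq0. \tag{2}$$

The full semidefinite relaxation consists of (2) and the linear constraints

$$A(x)\mathbf 1=2\mathbf 1,\qquad x\in[0,1]^E. \tag{3}$$

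The linear relaxation consists of (3) and the subtour elimination inequalities

$$x(E(W))\le|W|-1,\qquad W\subset V,\quad 3\le|W|\le n-1. \tag{4}$$

Two points about the statement in [1] need comment. First, the value of $h$ printed there is $1-\cos(2\pi/n)$, whereas the algebraic connectivity of a tour is twice this. The range (1) includes both values. Second, the display in [1, Lemma 3] has $hI$ in place of $(2-h)I$. This is a misprint: testing that matrix against $\mathbf 1$ gives $x(E)\le0$, which excludes every tour. The text introducing that lemma refers to constraint (3) of [1], which is our (2).

## 3 Subtour inequalities as Chvátal-Gomory cuts

Write $F(x)=F_0+\sum_e x_eF_e$ and $Z\bullet F=\mathbf{Tr}(ZF)$. If $Z\succeq0$, then (2) implies $Z\bullet F(x)\ge0$. Every nonnegative integer solution of (2) therefore satisfies

$$\lfloor Z\bullet F_0\rfloor+\sum_{e\in E}\lceil Z\bullet F_e\rceil\,x_e\ge0. \tag{5}$$

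This is the C-G cut generated by $Z$. An inequality has rank 0 with respect to a system of constraints if it holds at all nonnegative real solutions of the system. A cut (5) that does not have rank 0 has rank 1.

### 3.1 The rank of the subtour inequalities

Parts (a) and (b) below give Lemma 3 of [1], together with the exact violation. Part (c) extends the conclusion to the full relaxation.

**Lemma 1** *Let $h$ satisfy (1), and let $W\subset V$ have $k$ elements, where $3\le k\le n-1$. Put $\varepsilon=hk(n-k)/(2n)$. Then $0<\varepsilon<1$, and the following hold.*

*(a) The C-G cut generated by $Z=\frac12\mathbf 1_W\mathbf 1_W'$ is precisely $x(E(W))\le k-1$.*

*(b) The maximum of $x(E(W))$ over all $x\in[0,1]^E$ satisfying (2) is $k-\varepsilon$. Hence the cut has rank exactly 1 with respect to (2).*

*(c) If $k\le n-3$, the maximum and the rank are unchanged when (3) is imposed as well.*

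*Proof.* Since $h\le4\pi^2/n^2$ and $k(n-k)\le n^2/4$, we have $0<\varepsilon\le\pi^2/(2n)<1$ for $n\ge5$. For $n=4$ we have $k=3$ and $h\le2$, so $0<\varepsilon\le3/4$.

The matrix $Z$ is positive semidefinite, and

$$Z\bullet F(x)=\frac{(2-h)k}{2}+\frac{hk^2}{2n}-x(E(W))=k-\varepsilon-x(E(W)). \tag{6}$$

The coefficients of the variables are integers and $\lfloor k-\varepsilon\rfloor=k-1$. This proves (a). It also shows that (2) implies $x(E(W))\le k-\varepsilon$.

To attain this bound, let $y$ be the incidence vector of a cycle with vertex set $W$, together with a cycle with vertex set $V\setminus W$ if $k\le n-3$. Put

$$x^*_e=\frac hn+c\,y_e,\qquad c=1-\frac{h(n-1)}{2n}.$$

Here $c\ge1-\varepsilon>0$, because $n-1\le k(n-k)$. Also $h/n+c\le1$, so $x^*\in[0,1]^E$. Substituting $A(x^*)=\frac hn(\mathbf 1\mathbf 1'-I)+cA(y)$ into (2) gives

$$F(x^*)=c\,\bigl(2I-A(y)\bigr). \tag{7}$$

This symmetric matrix is diagonally dominant with positive diagonal, so $x^*$ satisfies (2). It annihilates $\mathbf 1_W$, since $A(y)\mathbf 1_W=2\mathbf 1_W$. By (6), $x^*(E(W))=k-\varepsilon>k-1$, which proves (b).

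If $k\le n-3$, every row of $A(x^*)$ sums to $h(n-1)/n+2c=2$. So $x^*$ satisfies (3), which proves (c). ∎

The restriction in (c) is necessary. The degree equations give

$$|W|-x(E(W))=|V\setminus W|-x(E(V\setminus W)).$$

When $V\setminus W$ has one or two vertices, the right side is at least 1 on $[0,1]^E$, so (3) alone implies the inequality.

Part (a) also holds for $k=1,2$, since it needs only $0<\varepsilon\le1$, and the same estimates give this. It holds on any graph as well, because (6) is unaffected by deleting the variables of missing edges. Parts (b) and (c) use the complete graph: in an arbitrary graph $E(W)$ may be empty, and the inequality is then vacuous.

### 3.2 Comparison with the linear relaxation

For $n\ge6$, Lemma 1(c) exhibits points of the semidefinite relaxation that lie outside the linear one. To conclude that the semidefinite relaxation is weaker, one also needs an inclusion, which the rank statement does not itself provide. We prove it for completeness and claim no novelty for the argument. The tour it uses is the one familiar from Supnick's work [8].

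**Lemma 2 (Goemans and Rendl [6])** *Let $h$ satisfy (1). Every $x$ satisfying (3) and (4) satisfies (2).*

*Proof.* By (3), we have $x(E)=n$ and $F(x)\mathbf 1=0$, and the inequality in (4) also holds for $|W|=1,2$. It suffices to show that, for every $z\perp\mathbf 1$,

$$q:=z'(2I-A(x))z=\sum_{i<j}x_{ij}(z_j-z_i)^2\ \ge\ h\,z'z.$$

Number the vertices so that $z_1\le\dots\le z_n$, and put $d_a=z_{a+1}-z_a\ge0$. For $i<j$, expanding $(d_i+\dots+d_{j-1})^2$ and dropping nonnegative terms gives

$$(z_j-z_i)^2\ \ge\ \sum_{i\le a<j}d_a^2+2\sum_{i<a<j}d_{a-1}d_a.$$

For $1\le a\le n-1$, the edges $ij$ with $i\le a<j$ are those inside neither $\{1,\dots,a\}$ nor $\{a+1,\dots,n\}$. Their total weight is at least $n-(a-1)-(n-a-1)=2$.

For $2\le a\le n-1$, the edges with $i<a<j$ are those inside neither $\{1,\dots,a\}$ nor $\{a,\dots,n\}$. Their total weight is at least $n-(a-1)-(n-a)=1$. Hence

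$$q\ \ge\ 2\sum_{a=1}^{n-1}d_a^2+2\sum_{a=2}^{n-1}d_{a-1}d_a
=(z_2-z_1)^2+\sum_{a=2}^{n-1}(z_{a+1}-z_{a-1})^2+(z_n-z_{n-1})^2.$$

The right side is $z'Lz$, where $L$ is the Laplacian of the tour $1,3,5,\dots,6,4,2$. The Laplacian of an $n$-cycle has eigenvalues $2-2\cos(2\pi j/n)$ for $0\le j<n$, with $j=0$ corresponding to $\mathbf 1$. Therefore $z'Lz\ge h\,z'z$. ∎

## 4 A numerical check and conclusion

Under (3), the total weight of the edges leaving $W$ is $2k-2x(E(W))$. For $3\le k\le n-3$, Lemma 1 shows that its minimum over the semidefinite relaxation is exactly $hk(n-k)/n$, whereas the linear relaxation requires weight at least 2. For $n=8$ and $h=2-\sqrt2$, the formula gives approximately $1.098$ at $k=3$ and $1.172$ at $k=4$. These agree with the values computed numerically by de Klerk et al [4, Table 2].

Together, (6) and (7) describe what the connectivity constraint does to a subtour through $W$. It lowers the admissible value of $x(E(W))$ from $k$ to exactly $k-\varepsilon$, and one rounding step lowers it to $k-1$.
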